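\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\centerline{\Large\textbf{A short proof of $\Gamma$-convergence for a phase-field model}}
\vskip 3mm
\centerline{\Large\textbf{of piecewise smooth image segmentation}}
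\vskip 10mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Fonseca, Kreusser, Sch\"onlieb and Thorpe studied an Ambrosio--Tortorelli type approximation of the two-phase, piecewise smooth Mumford--Shah functional, and identified its $\Gamma$-limit in a transportation topology. We give a short proof of their theorem. The Sobolev terms are bounded below by an infimal convolution and above by a Lipschitz truncation. Neither step needs transport maps, mollification or any information on the interface. The original statement requires two corrections, one at certain degenerate phase fields and one on domains with rough boundary. We show that both are necessary and prove the statement in every case in which it is true. Convergence of minimizers follows without a density assumption on the perimeter.

\vskip 5mm
\noindent{\bf AMSC:} 49J45, 46E36, 68U10.

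\noindent{\bf Keywords:} $\Gamma$-convergence, image segmentation, Haj\l asz--Sobolev space, Lipschitz truncation.

\section{Introduction}

To segment an image is to split its domain into regions on which it varies little. Let $\Omega\subset\R^d$ be a nonempty, bounded open set and let $u_0\in L^\infty(\Omega;\R^m)$ be the image, with $d,m\geq1$. Mumford and Shah \cite{MS} proposed to find the regions by fitting a piecewise smooth function to $u_0$ while penalizing the size of its jump set. The model of Chan and Vese \cite{CV} uses two regions, $E$ and $\Omega\setminus E$, and one constant on each. Vese and Chan \cite{VC} and Tsai, Yezzi and Willsky \cite{TYW} replaced the constants by functions $c^{(1)},c^{(2)}$, which gives the energy
\[
\int_E\big(|c^{(1)}-u_0|^2+\mu|\nabla c^{(1)}|^2\big)\di x+\int_{\Omega\setminus E}\big(|c^{(2)}-u_0|^2+\mu|\nabla c^{(2)}|^2\big)\di x+\nu\,\TV(\chi_E).
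\]
Here $\mu,\nu>0$, and $\TV$ is the total variation in $\Omega$.

For computations it is convenient, in the spirit of Ambrosio and Tortorelli \cite{AT}, to replace $\chi_E$ by a phase field $v$. The last term is then approximated by a multiple of the Ginzburg--Landau functional
\[
\E^{GL}_\eps(v):=\int_\Omega\Big(\eps|\nabla v|^2+\frac1\eps W(v)\Big)\di x,
\]
which is set to $+\infty$ for $v\notin W^{1,2}(\Omega)$.

\begin{assumption}\label{ass}
The potential $W\colon\R\to[0,\infty)$ is continuous and vanishes exactly at $0$ and $1$. For some $L,T>0$ it satisfies $W(t)\geq L|t|$ whenever $|t|\geq T$.
\end{assumption}

On Lipschitz domains, $\E^{GL}_\eps$ approximates $c_W$ times the perimeter, where $c_W:=2\int_0^1\sqrt{W}\di t$ \cite{MM,Mo,St,FT}. The other terms are not a continuous perturbation, because the spaces in which $c^{(1)}$ and $c^{(2)}$ lie change with $v$. Fonseca, Kreusser, Sch\"onlieb and Thorpe \cite{FKST} addressed this by combining the Sobolev spaces of Haj\l asz \cite{Ha} with the $\TL^p$ distance of Garc\'ia Trillos and Slep\v cev \cite{GS}. Our aim is a simpler proof of their main result, \cite[Theorem 1.2]{FKST}.

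\subsection{Contributions}

We first recall the model of \cite{FKST}. Fix $1<p<\infty$ and $\nu>0$. To $v\in L^1(\Omega)$ associate the measures
\[
\lambda_v^{(1)}:=\frac{|v|\di x}{\|v\|_{L^1}},\qquad \lambda_v^{(2)}:=\frac{|1-v|\di x}{\|1-v\|_{L^1}},
\]
each read as $0$ if its denominator vanishes. The space $\CL^p(\Omega)$ consists of the triples $z=(v,c^{(1)},c^{(2)})$ with $v\in L^1(\Omega)$ and $c^{(i)}\in L^p(\lambda^{(i)}_v;\R^m)$. Its topology and the Haj\l asz seminorm $\|\cdot\|_{L^{1,p}(\lambda)}$ are defined in Section~\ref{sec:def}. The fidelity and smoothness terms are
\[
\F(z):=\sum_{i=1}^2\|c^{(i)}-u_0\|^p_{L^p(\lambda_v^{(i)})},\qquad
\Sm(z):=\sum_{i=1}^2\|c^{(i)}\|^p_{L^{1,p}(\lambda_v^{(i)})}\in[0,\infty].
\]
For $\mu_\eps\in(0,\infty)$ and $\mu\in(0,\infty]$, the energies are
\begin{align*}
\E_{\mu_\eps,\eps}(z)&:=\F(z)+\mu_\eps\Sm(z)+\frac{\nu}{c_W}\E^{GL}_\eps(v),\\
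\E_\mu(z)&:=\begin{cases}\F(z)+\mu\Sm(z)+\nu\,\TV(v)&\text{if }v\in BV(\Omega;\{0,1\}),\\ +\infty&\text{otherwise.}\end{cases}
\end{align*}
We use the convention $\infty\cdot0=0$, so that $\E_\infty$ is the piecewise constant model.

The assertion of \cite[Theorem 1.2]{FKST} is that, for every bounded open $\Omega$, the functionals $\E_{\mu_\eps,\eps}$ $\Gamma$-converge to $\E_\mu$ in $\CL^p(\Omega)$ when $\mu_\eps\to\mu$. This needs two corrections.

First, the topology sees $v$ only through the normalized measures, so it cannot distinguish $v\equiv\frac12$ from a constant close to $0$. We call $z$ \emph{exceptional} if all of the following hold:
\[
v\text{ is not a characteristic function},\qquad |v|\text{ or }|1-v|\text{ is a.e.\ constant},\qquad \mu\Sm(z)<\infty.
\]
For $0\leq v\leq1$, this can only happen when $v$ is a constant in $(0,1)$.

Second, on a rough domain the total variation must be replaced by
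\[
\TV^*(v):=\inf\Big\{\liminf_{j\to\infty}\int_\Omega|\nabla w_j|\di x\ :\ w_j\in W^{1,2}(\Omega),\ w_j\to v\text{ in }L^1(\Omega)\Big\}.
\]
We always have $\TV\leq\TV^*$. Equality holds if $\partial\Omega$ is Lipschitz, since each $v\in BV(\Omega)$ is then an $L^1$ limit of functions $w_j\in C^\infty(\overline\Omega)$ with $\int_\Omega|\nabla w_j|\di x\to\TV(v)$ \cite[Remark 3.22]{AFP}. Let $\E^*_\mu$ be $\E_\mu$ with $\TV^*$ in place of $\TV$.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^d$ be open and bounded, let $1<p<\infty$, and let $\mu_\eps\to\mu\in(0,\infty]$ as $\eps\to0$. Then $\E_{\mu_\eps,\eps}$ $\Gamma$-converges to $\E_\mu^*$ in $\CL^p(\Omega)$ at every point that is not exceptional. If $L^1$ convergence of $v$ is added to the topology, it does so at every point. If $\partial\Omega$ is Lipschitz, then $\E^*_\mu=\E_\mu$.
\end{theorem}

\begin{proposition}[Both corrections are necessary]\label{pr:sharp}
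Let $\eps_n\to0$.
\begin{enumerate}
\item[(a)] For every exceptional $z$ there are $z_n\to z$ with $\limsup_n\E_{\mu_{\eps_n},\eps_n}(z_n)<\infty=\E_\mu(z)$.
\item[(b)] There are a bounded domain $\Omega\subset\R^2$ and a set $E\subset\Omega$ with $\E_\mu(\chi_E,0,0)<\E^*_\mu(\chi_E,0,0)$.
\end{enumerate}
\end{proposition}

Thus the original assertion holds at $z$ exactly when $z$ is not exceptional and $\E_\mu(z)=\E^*_\mu(z)$, and Theorem~\ref{th:main} contains all these cases. Both restrictions are implicit in the proofs of \cite{FKST}. The lower bound there treats $v_n$ as converging to $v$ in $L^1$, and the upper bound, \cite[Theorem 4.4]{FKST}, assumes a Lipschitz boundary.

The only earlier proof that we know of is the one in \cite{FKST}. Its lower bound uses transport maps and is extracted from the proof of a compactness theorem. Its upper bound mollifies $c^{(i)}$, approximates $E$ from inside by smooth sets, and balances the two scales to control a boundary layer. We replace these arguments by Lemmas~\ref{le:lower} and~\ref{le:upper}, which concern arbitrary probability measures and do not involve $E$.

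The first lemma keeps from \cite{FKST} the idea of taking a weak limit of Haj\l asz gradients, but moves the gradients to a common space by an infimal convolution. The second uses the truncation by which Haj\l asz \cite{Ha} proved that Lipschitz functions are dense. The point is that the truncated function has a bounded gradient which is valid at \emph{every} pair of points, and hence for all measures at once. Lipschitz functions play a similar role in upper bounds for Cheeger energies on varying spaces; see \cite{Gi}.

The same truncation gives the convergence of minimizers. As in \cite[Theorem 4.1]{FKST}, we require both limiting phases to have positive volume. The perimeter density bounds and the condition $d\geq2$ imposed there are not needed.

\begin{corollary}[Convergence of minimizers]\label{co:min}
In the setting of Theorem~\ref{th:main}, let $\eps_n\to0$ and let $z_n=(v_n,c^{(1)}_n,c^{(2)}_n)$ minimize $\E_{\mu_{\eps_n},\eps_n}$. If $v_n\to\chi_E$ in $L^1(\Omega)$ with $0<|E|<|\Omega|$, then a subsequence of $\{z_n\}$ converges in $\CL^p(\Omega)$ to a minimizer of $\E^*_\mu$.
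\end{corollary}

\subsection{Overview}

Section~\ref{sec:def} collects the definitions. Section~\ref{sec:one} proves the two lemmas for a single phase, and Section~\ref{sec:main} deduces Theorem~\ref{th:main} and Corollary~\ref{co:min}. For Lipschitz domains the proof ends there. Appendix~\ref{app:GL} proves the Modica--Mortola theorem on arbitrary bounded open sets, and Appendix~\ref{app:ex} proves Proposition~\ref{pr:sharp}.

\section{Definitions and preliminary results}\label{sec:def}

\subsection{Notation}

Functions are represented by finite Borel functions on $\Omega$, and $\sup|u_0|=\|u_0\|_{L^\infty}$. We write $\mathcal P(\Omega)$ for the Borel probability measures, and $\|\lambda-\tilde\lambda\|:=|\lambda-\tilde\lambda|(\Omega)$. For measures with densities this is the $L^1$ distance between the densities. Hence
\begin{equation}\label{eq:dens}
v_n\to v\text{ in }L^1(\Omega)\ \text{ and }\ \lambda_v^{(i)}\neq0\quad\Longrightarrow\quad\|\lambda^{(i)}_{v_n}-\lambda^{(i)}_v\|\to0.
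\end{equation}
If $\|\lambda_n-\lambda\|\to0$, then $\|f\|_{L^p(\lambda_n)}\to\|f\|_{L^p(\lambda)}$ for every bounded $f$.

\subsection{Sobolev spaces on metric measure spaces}

A function $g\colon\Omega\to[0,\infty)$ is a \emph{$\lambda$-gradient} of $c\colon\Omega\to\R^m$ if there is a $\lambda$-null Borel set $N$ such that
\begin{equation}\label{eq:haj}
|c(x)-c(y)|\leq|x-y|\,(g(x)+g(y))\qquad\text{for all }x,y\in\Omega\setminus N.
\end{equation}
The seminorm $\|c\|_{L^{1,p}(\lambda)}\in[0,\infty]$ is the infimum of $\|g\|_{L^p(\lambda)}$ over all $\lambda$-gradients $g$. Integrating \eqref{eq:haj} against $\lambda\otimes\lambda$ shows that it vanishes exactly when $c$ is $\lambda$-a.e.\ constant.

We use McShane's extension \cite{Mc}: if $c\colon A\to\R^m$, with $A\subset\Omega$, is $\ell$-Lipschitz and bounded by $M$, then it has an extension to $\Omega$ that is $\sqrt m\,\ell$-Lipschitz and bounded by $\sqrt m\,M$. Its $j$th component is $\inf_{y\in A}(c_j(y)+\ell|x-y|)$, truncated at $\pm M$.

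\subsection{Transportation theory}

Let $\Pi(\lambda,\tilde\lambda)$ be the set of couplings, that is, of measures on $\Omega\times\Omega$ with marginals $\lambda$ and $\tilde\lambda$. For $c\in L^p(\lambda;\R^m)$ and $\tilde c\in L^p(\tilde\lambda;\R^m)$, the distance of \cite{GS} is
\[
d_{\TL^p}\big((\lambda,c),(\tilde\lambda,\tilde c)\big):=\inf_{\pi\in\Pi(\lambda,\tilde\lambda)}\Big(\int|x-y|^p+|c(x)-\tilde c(y)|^p\di\pi(x,y)\Big)^{1/p}.
\]
So $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$ means that there are $\pi_n\in\Pi(\lambda,\lambda_n)$ with
\begin{equation}\label{eq:D}
\|D_n\|_{L^p(\pi_n)}\to0,\qquad\text{where }D_n(x,y):=|x-y|+|c(x)-c_n(y)|.
\end{equation}

\begin{lemma}\label{le:TL}
Let $\lambda_n,\lambda\in\mathcal P(\Omega)$ and $c\in L^p(\lambda;\R^m)$.
\begin{enumerate}
\item[(a)] If $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$, then $\lambda_n\to\lambda$ weakly. If also $\|\lambda_n-\lambda\|\to0$, then $\|c_n-u_0\|_{L^p(\lambda_n)}\to\|c-u_0\|_{L^p(\lambda)}$.
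\item[(b)] For every bounded $f\colon\Omega\to\R^m$,
\[
d_{\TL^p}\big((\lambda,c),(\lambda_n,f)\big)\leq\|c-f\|_{L^p(\lambda)}+(\diam\Omega+2\sup|f|)\,\|\lambda_n-\lambda\|^{1/p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For Lipschitz $f$, both $|f(x)-f(y)|$ and $|(c-f)(x)-(c_n-f)(y)|$ are at most a constant times $D_n(x,y)$. By \eqref{eq:D}, $\int f\di\lambda_n\to\int f\di\lambda$ and $\|c_n-f\|_{L^p(\lambda_n)}\to\|c-f\|_{L^p(\lambda)}$. If $\|\lambda_n-\lambda\|\to0$, then also $\|f-u_0\|_{L^p(\lambda_n)}\to\|f-u_0\|_{L^p(\lambda)}$, so that
\[
\limsup_n\big|\|c_n-u_0\|_{L^p(\lambda_n)}-\|c-u_0\|_{L^p(\lambda)}\big|\leq2\|f-u_0\|_{L^p(\lambda)}.
\]
The claim follows because Lipschitz functions are dense in $L^p(\lambda)$.

(b) Use the usual maximal coupling $\pi$: put the common part $\lambda\wedge\lambda_n$ on the diagonal, and couple the two remainders by their normalized product. Then $\pi(\{x\neq y\})\leq\|\lambda_n-\lambda\|$. Now apply Minkowski's inequality to
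\[
|x-y|+|c(x)-f(y)|\leq|c(x)-f(x)|+(\diam\Omega+2\sup|f|)\chi_{\{x\neq y\}}.\qedhere
\]
\end{proof}

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence}

Functionals $\E_\eps$ \emph{$\Gamma$-converge to $\E$ at $z$} if two conditions hold for every sequence $\eps_n\to0$. Every sequence $z_n\to z$ must satisfy $\E(z)\leq\liminf_n\E_{\eps_n}(z_n)$, and some sequence $z_n\to z$ must satisfy $\limsup_n\E_{\eps_n}(z_n)\leq\E(z)$.

\begin{theorem}[Modica--Mortola]\label{th:MM}
Let $\Omega$ be open and bounded, let Assumption~\ref{ass} hold, and let $\eps_n\to0$.
\begin{enumerate}
\item[(a)] If $\sup_n\E^{GL}_{\eps_n}(v_n)<\infty$, then a subsequence of $\{v_n\}$ converges in $L^1(\Omega)$ to some $\chi_E$.
\item[(b)] If $v_n\to\chi_E$ in $L^1(\Omega)$, then $c_W\TV^*(\chi_E)\leq\liminf_n\E^{GL}_{\eps_n}(v_n)$.
\item[(c)] For every measurable $E\subset\Omega$ there are $v_n\to\chi_E$ in $L^1(\Omega)$ with $\limsup_n\E^{GL}_{\eps_n}(v_n)\leq c_W\TV^*(\chi_E)$.
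\end{enumerate}
\end{theorem}

For Lipschitz $\Omega$, where $\TV^*=\TV$, this is the classical theorem of \cite{MM,Mo,St,FT}, which \cite{FKST} also uses. Appendix~\ref{app:GL} gives a complete proof for all $\Omega$.

\subsection{The space \texorpdfstring{$\CL^p$}{CLp}}

Throughout, $z=(v,c^{(1)},c^{(2)})$ and $z_n=(v_n,c_n^{(1)},c_n^{(2)})$. By definition, $z_n\to z$ in $\CL^p(\Omega)$ if
\[
\sum_{i=1}^2d_{\TL^p}\big((\lambda^{(i)}_v,c^{(i)}),(\lambda^{(i)}_{v_n},c^{(i)}_n)\big)\to0.
\]
In \cite{FKST}, triples at distance zero are identified. We keep the triples themselves, since the points $(t,0,0)$, $0<t<1$, are at distance zero but need not have equal energies.

The formula for $d_{\TL^p}$ gives distance $0$ between two zero measures. It gives $\inf\emptyset=\infty$ between the zero measure and a probability measure. Hence, if $z_n\to z$ and $n$ is large, $\lambda_{v_n}^{(i)}$ vanishes exactly when $\lambda_v^{(i)}$ does. In particular, if $v\equiv0$ or $v\equiv1$, then $v_n=v$ for large $n$. A phase with zero measure contributes nothing to $\F$ or $\Sm$, and we omit it when applying a lemma to both phases.

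\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence for a single phase}\label{sec:one}

In this section $\lambda_n,\lambda\in\mathcal P(\Omega)$ and $c\in L^p(\lambda;\R^m)$.

\begin{lemma}[Lower bound]\label{le:lower}
If $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$, then
\[
\|c\|_{L^{1,p}(\lambda)}\leq\liminf_n\|c_n\|_{L^{1,p}(\lambda_n)}.
\]
\end{lemma}

\begin{proof}
Call the right-hand side $\ell$ and assume it is finite. After passing to a subsequence and relabelling, we have $n\|D_n\|_{L^p(\pi_n)}\to0$ in \eqref{eq:D}, and $c_n$ has a $\lambda_n$-gradient $g_n$, with null set $N_n$, such that $\|g_n\|_{L^p(\lambda_n)}\to\ell$. Define
\[
h_n(x):=\inf_{y\in\Omega\setminus N_n}\big(g_n(y)+nD_n(x,y)\big).
\]
This is a Lipschitz function of $(x,c(x))$, so it is Borel. Since $h_n(x)\leq g_n(y)+nD_n(x,y)$ for $\pi_n$-a.e.\ $(x,y)$, we have $\limsup_n\|h_n\|_{L^p(\lambda)}\leq\ell$. We claim that
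\begin{equation}\label{eq:claim}
|c(x)-c(x')|\leq|x-x'|\liminf_n\big(h_n(x)+h_n(x')\big)\qquad\text{for all }x\neq x'.
\end{equation}
Suppose this lower limit is $s<\infty$. Along a subsequence there are $y_n,y_n'\in\Omega\setminus N_n$ with
\[
g_n(y_n)+g_n(y_n')+nD_n(x,y_n)+nD_n(x',y_n')\to s.
\]
Then $(y_n,c_n(y_n))\to(x,c(x))$ and $(y_n',c_n(y_n'))\to(x',c(x'))$. Letting $n\to\infty$ in $|c_n(y_n)-c_n(y_n')|\leq|y_n-y_n'|(g_n(y_n)+g_n(y_n'))$ proves \eqref{eq:claim}.

As $1<p<\infty$, a subsequence of $\{h_n\}$ converges weakly in $L^p(\lambda)$ to some $g\geq0$ with $\|g\|_{L^p(\lambda)}\leq\ell$. By Mazur's lemma, there are convex combinations $\tilde h_k$ of $\{h_n:n\geq k\}$ that converge to $g$ pointwise outside a $\lambda$-null set. For $x,x'$ outside this set,
\[
g(x)+g(x')=\lim_k\big(\tilde h_k(x)+\tilde h_k(x')\big)\geq\liminf_n\big(h_n(x)+h_n(x')\big).
\]
By \eqref{eq:claim}, $g$ is a $\lambda$-gradient of $c$.
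\end{proof}

\begin{lemma}[Upper bound]\label{le:upper}
If $\|\lambda_n-\lambda\|\to0$ and $\|c\|_{L^{1,p}(\lambda)}<\infty$, then there are Lipschitz functions $c_n$ such that $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$ and
\[
\limsup_n\|c_n\|_{L^{1,p}(\lambda_n)}\leq\|c\|_{L^{1,p}(\lambda)}.
\]
If $\|c\|_{L^{1,p}(\lambda)}=0$, they can be taken constant.
\end{lemma}

\begin{proof}
If $c$ is $\lambda$-a.e.\ equal to a constant, let $c_n$ be that constant and use Lemma~\ref{le:TL}(b). In general, let $g\in L^p(\lambda)$ be a $\lambda$-gradient of $c$ with null set $N$. Put
\[
G:=|c|+g,\qquad A_k:=\{G\leq k\}\setminus N,\qquad K:=2\sqrt m.
\]
On $A_k$ the function $c$ is $2k$-Lipschitz and bounded by $k$. Extend it from $A_k$ to a $Kk$-Lipschitz function $f_k$ on $\Omega$ with $|f_k|\leq Kk$. Set $g_k:=g$ on $A_k$ and $g_k:=Kk$ elsewhere. Then
\[
|f_k(x)-f_k(y)|\leq|x-y|\,(g_k(x)+g_k(y))\qquad\text{for \emph{all} }x,y\in\Omega,
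\]
by \eqref{eq:haj} if both points lie in $A_k$, and by the Lipschitz bound otherwise. So the bounded function $g_k$ is a $\lambda_n$-gradient of $f_k$ for every $n$. Together with Lemma~\ref{le:TL}(b), this gives
\begin{equation}\label{eq:fixedk}
\begin{split}
\limsup_n\|f_k\|_{L^{1,p}(\lambda_n)}&\leq\|g_k\|_{L^p(\lambda)},\\
\limsup_nd_{\TL^p}\big((\lambda,c),(\lambda_n,f_k)\big)&\leq\|c-f_k\|_{L^p(\lambda)}.
\end{split}
\end{equation}
At each point of $\Omega\setminus N$ we have $|f_k|,g_k\leq KG$ for all $k$, and $(f_k,g_k)=(c,g)$ for large $k$. By dominated convergence, the right-hand sides of \eqref{eq:fixedk} tend to $\|g\|_{L^p(\lambda)}$ and $0$ as $k\to\infty$. Since $\|g\|_{L^p(\lambda)}$ can be taken arbitrarily close to $\|c\|_{L^{1,p}(\lambda)}$, a diagonal sequence has the required properties.
\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence for piecewise smooth segmentations}\label{sec:main}

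Fix $\eps_n\to0$ and write $\mu_n:=\mu_{\eps_n}\to\mu\in(0,\infty]$ and $\E_n:=\E_{\mu_n,\eps_n}$. Theorem~\ref{th:main} is the combination of the next two results.

\begin{theorem}[Liminf inequality]\label{th:inf}
Let $z_n\to z$ in $\CL^p(\Omega)$. If $z$ is not exceptional, or if $v_n\to v$ in $L^1(\Omega)$, then $\E^*_\mu(z)\leq\liminf_n\E_n(z_n)$.
\end{theorem}

\begin{proof}
Passing to a subsequence, we may assume that $\E_n(z_n)$ is bounded and convergent and, by Theorem~\ref{th:MM}(a), that $v_n\to\chi_E$ in $L^1(\Omega)$. Lemma~\ref{le:lower} gives $\Sm(z)\leq\liminf_n\Sm(z_n)$. Therefore
\begin{equation}\label{eq:S}
\mu\Sm(z)\leq\liminf_n\mu_n\Sm(z_n)<\infty.
\end{equation}
This includes the case $\mu=\infty$, where $\Sm(z_n)\to0$ and so $\Sm(z)=0$.

We check that $v=\chi_E$. This is clear if $v_n\to v$ in $L^1(\Omega)$, and in particular if $v\equiv0$ or $v\equiv1$. In the remaining case, neither $|v|$ nor $|1-v|$ is constant, by \eqref{eq:S} and because $z$ is not exceptional. Compare the limits of $\lambda_{v_n}^{(i)}$ given by \eqref{eq:dens} and by Lemma~\ref{le:TL}(a). If $|E|>0$, then $|v|$ is a multiple of $\chi_E$. If $|\Omega\setminus E|>0$, then $|1-v|$ is a multiple of $\chi_{\Omega\setminus E}$. As neither function is constant, $E$ is neither of full measure nor null. So both conclusions apply, and they give $v=0$ off $E$ and $v=1$ on $E$.

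Now \eqref{eq:dens} and Lemma~\ref{le:TL}(a) give $\F(z_n)\to\F(z)$. Adding \eqref{eq:S} and $\nu/c_W$ times the inequality of Theorem~\ref{th:MM}(b) completes the proof.
\end{proof}

\begin{theorem}[Limsup inequality]\label{th:sup}
For every $z\in\CL^p(\Omega)$ there are $z_n\to z$ in $\CL^p(\Omega)$ with $v_n\to v$ in $L^1(\Omega)$ and $\limsup_n\E_n(z_n)\leq\E^*_\mu(z)$.
\end{theorem}

\begin{proof}
If $\E^*_\mu(z)=\infty$, take $z_n=z$. Otherwise $v=\chi_E$ and $\mu\Sm(z)<\infty$. Let $v_n=v$ if $v$ is constant, and take $v_n$ from Theorem~\ref{th:MM}(c) if it is not. In both cases $\|\lambda_{v_n}^{(i)}-\lambda_v^{(i)}\|\to0$ for $i=1,2$. Lemma~\ref{le:upper} provides $c_n^{(i)}$ such that, using also Lemma~\ref{le:TL}(a),
\begin{equation}\label{eq:rec}
z_n\to z,\qquad\F(z_n)\to\F(z),\qquad\limsup_n\mu_n\Sm(z_n)\leq\mu\Sm(z).
\end{equation}
For $\mu=\infty$ the last inequality holds because $\Sm(z)=0$, so that the $c_n^{(i)}$ are constant and $\Sm(z_n)=0$. Since $\limsup_n\E^{GL}_{\eps_n}(v_n)\leq c_W\TV^*(v)$, the result follows.
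\end{proof}

The corollary requires a compactness argument. For a fixed measure, compact embeddings of Haj\l asz spaces are known in great generality \cite{Ka,AGS}. For varying measures we argue directly.

\begin{proof}[Proof of Corollary~\ref{co:min}]
Let $M:=\|u_0\|_{L^\infty}$, so that $\E_n(z_n)\leq\E_n(0,0,0)\leq M^p$. Fix $i$, and write $c_n$, $\lambda_n$, $\lambda$ for $c_n^{(i)}$, $\lambda^{(i)}_{v_n}$, $\lambda^{(i)}_{\chi_E}$. Projecting the values of $c_n$ onto the closed ball $\{|\xi|\leq M\}$ does not increase its seminorm, and strictly decreases $|c_n-u_0|$ wherever $|c_n|>M$. By minimality, $|c_n|\leq M$ after a change on a $\lambda_n$-null set.

Since $\mu>0$, the $c_n$ have $\lambda_n$-gradients $g_n$, with null sets $N_n$, such that $\int g_n^p\di\lambda_n\leq C$. For $k\in\N$, let $f_{n,k}$ be the McShane extension of $c_n$ from $\{g_n\leq k\}\setminus N_n$. It is $2\sqrt m\,k$-Lipschitz and bounded by $\sqrt m\,M$, and
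\[
\lambda(\{c_n\neq f_{n,k}\})\leq Ck^{-p}+\|\lambda_n-\lambda\|.
\]
By the Arzel\`a--Ascoli theorem, there is a subsequence along which $f_{n,k}$ converges uniformly for every $k$. Along it, $\{c_n\}$ is Cauchy in $\lambda$-measure by \eqref{eq:dens}. Being uniformly bounded, it converges in $L^p(\lambda)$ to some $c^{(i)}$. Doing this for both phases, Lemma~\ref{le:TL}(b) gives $z_n\to z:=(\chi_E,c^{(1)},c^{(2)})$.

For any $\tilde z$, take $\tilde z_n$ from Theorem~\ref{th:sup}. Then
\[
\E^*_\mu(z)\leq\liminf_n\E_n(z_n)\leq\limsup_n\E_n(\tilde z_n)\leq\E^*_\mu(\tilde z).\qedhere
\]
\end{proof}

\appendix

\section{The Ginzburg--Landau functional on arbitrary open sets}\label{app:GL}

The arguments for (a) and (b), and the transition profile in (c), are the classical ones; see \cite{Mo,FT}. In (c) we average over the levels of a Sobolev function, as in the coarea formula, instead of using the distance to a smooth interface.

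\begin{proof}[Proof of Theorem~\ref{th:MM}]
(a), (b). Let $\bar t$ be the truncation of $t$ to $[0,1]$, and put $\Phi(t):=\frac2{c_W}\int_0^{\bar t}\sqrt W$. Then $\Phi$ is Lipschitz and restricts to an increasing homeomorphism of $[0,1]$. For $v_n\in W^{1,2}(\Omega)$, the function $w_n:=\Phi(v_n)\in W^{1,2}(\Omega)$ satisfies
\[
c_W\int_\Omega|\nabla w_n|\di x\leq\int_\Omega2\sqrt{W(v_n)}\,|\nabla v_n|\di x\leq\E^{GL}_{\eps_n}(v_n).
\]
If $v_n\to\chi_E$ in $L^1$, then $w_n\to\chi_E$ in $L^1$, which proves (b).

If the energies are bounded, Rellich's theorem on balls in $\Omega$ gives a subsequence along which $w_n$, and hence $\bar v_n$, converges a.e. Also $W(v_n)\to0$ in $L^1$, so $\dist(v_n,\{0,1\})\to0$ a.e.\ along a further subsequence. Thus $v_n$ converges a.e.\ to a characteristic function. It converges in $L^1$ because $|v_n|\leq T+W(v_n)/L$.

(c). Let $v=\chi_E$ with $\TV^*(v)<\infty$, and fix $\delta>0$. By the definition of $\TV^*$ and truncation, there is $w\in W^{1,2}(\Omega)$ with
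\[
0\leq w\leq1,\qquad\|w-v\|_{L^1}\leq\delta^2,\qquad\int_\Omega|\nabla w|\di x\leq\TV^*(v)+\delta.
\]
Approximate $|\nabla w|+\delta$, in $L^1$ and a.e., by Lipschitz functions $a\geq\delta$. By dominated convergence, one of them satisfies
\[
\int_\Omega\Big(\frac{|\nabla w|^2}{a}+a\Big)\di x\leq2\big(\TV^*(v)+\delta+\delta|\Omega|\big).
\]
Let $q\colon[0,R]\to[0,1]$ be the inverse of $\tau\mapsto\int_0^\tau(W+\delta)^{-1/2}$, extended by $0$ on the left and by $1$ on the right. Since $(q')^2=W(q)+\delta$ on $(0,R)$,
\[
\int_0^RW(q)\di s\leq\int_0^R(q')^2\di s=\int_0^1\sqrt{W+\delta}\di\tau=:\kappa_\delta.
\]
For $t\in(0,1)$ define $v_{n,t}:=q\big(\frac{w-t}{\eps_na}\big)\in W^{1,2}(\Omega)$. With $s=\frac{w-t}{\eps_na}$, we have $\nabla s=\frac{\nabla w-\eps_ns\nabla a}{\eps_na}$, and the energy density vanishes a.e.\ outside $\{0<s<R\}$. Changing variables from $t$ to $s$ at fixed $x$ gives
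\begin{align*}
\int_0^1\E^{GL}_{\eps_n}(v_{n,t})\di t&\leq\int_\Omega\int_0^R\Big(q'(s)^2\,\frac{|\nabla w-\eps_ns\nabla a|^2}{a}+a\,W(q(s))\Big)\di s\di x\\
&\leq\kappa_\delta\int_\Omega\Big(\frac{|\nabla w|^2}{a}+a\Big)\di x+o(1).
\end{align*}
Moreover $v_{n,t}\to\chi_{\{w>t\}}$ pointwise, so
\[
\int_0^1\|v_{n,t}-v\|_{L^1}\di t\to\int_0^1\|\chi_{\{w>t\}}-v\|_{L^1}\di t=\|w-v\|_{L^1}\leq\delta^2.
\]
Hence there are $t_n\in(0,1)$ such that $v_n:=v_{n,t_n}$ satisfies
\[
\limsup_n\Big(\E^{GL}_{\eps_n}(v_n)+\frac1\delta\|v_n-v\|_{L^1}\Big)\leq2\kappa_\delta\big(\TV^*(v)+\delta+\delta|\Omega|\big)+\delta.
\]
The right-hand side tends to $c_W\TV^*(v)$ as $\delta\to0$, and a diagonal sequence proves (c).
\end{proof}

\section{Counterexamples to the uncorrected statement}\label{app:ex}

Part (b) rests on the known fact that a subset of a line can have positive length and still be removable for $W^{1,2}$ in the plane \cite{AB,Ko}. We verify an explicit instance.

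\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
(a) Since $v$ is not a characteristic function, $\E_\mu(z)=\infty$ and both measures $\lambda_v^{(i)}$ are nonzero. Suppose $|1-v|$ is constant. Choose $\phi_n\in C_c^\infty(\Omega)$ with $\phi_n\to v$ in $L^1$. Put $v_n:=t_n\phi_n$, with $t_n>0$ so small that $v_n\to0$ uniformly and $\E^{GL}_{\eps_n}(v_n)\to0$. By \eqref{eq:dens},
\[
\lambda^{(1)}_{v_n}=\lambda^{(1)}_{\phi_n}\to\lambda^{(1)}_v,\qquad\lambda^{(2)}_{v_n}\to\frac{\mathrm{d}x}{|\Omega|}=\lambda^{(2)}_v
\]
in norm. As $\mu\Sm(z)<\infty$, Lemmas~\ref{le:upper} and~\ref{le:TL}(a) again give \eqref{eq:rec}. Thus $\limsup_n\E_n(z_n)\leq\F(z)+\mu\Sm(z)<\infty$. If instead $|v|$ is constant, use $v_n:=1-t_n\phi_n$ with $\phi_n\to1-v$.

(b) Let $Q:=(0,1)\times(-1,1)$ and $E:=(0,1)^2$, and define
\[
U:=\bigcup_{j\geq2}\ \bigcup_{k=0}^{4^j-1}\big(k4^{-j},\,k4^{-j}+8^{-j}\big),\qquad\Omega:=\{x\in Q:x_2\neq0\text{ or }x_1\in U\}.
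\]
Then $\Omega$ is open and connected, and $\TV(\chi_E)=|U|\leq\sum_{j\geq2}2^{-j}=\frac12$.

Let $w\in W^{1,2}(\Omega)$, and let $f$ be the difference of its traces on $(0,1)\times\{0\}$ from above and from below. Then $f=0$ a.e.\ on $U$. By the trace theorem on the two squares, $f\in H^{1/2}(0,1)$, so
\[
[f]^2:=\int_0^1\int_0^1\frac{|f(s)-f(t)|^2}{|s-t|^2}\di t\di s<\infty.
\]
Each interval $I=(k4^{-j},(k+1)4^{-j})$ contains an interval $J\subset U$ of length $8^{-j}$. Therefore
\[
\int_I|f|^2\di s=8^j\int_I\int_J|f(s)-f(t)|^2\di t\di s\leq2^{-j}\int_I\int_0^1\frac{|f(s)-f(t)|^2}{|s-t|^2}\di t\di s.
\]
Summing over $k$ gives $\|f\|_{L^2}^2\leq2^{-j}[f]^2$ for all $j\geq2$. So $f=0$, and $w\in W^{1,2}(Q)$.

By lower semicontinuity of the total variation in $Q$, it follows that $\TV^*(\chi_E)$ is at least the perimeter of $E$ in $Q$, which is $1$. Hence $\E^*_\mu(\chi_E,0,0)\geq\E_\mu(\chi_E,0,0)+\nu/2$, and the right-hand side is finite.
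\end{proof}

\end{document}
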